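# The Hessian Width Theorem: Which Smooth Functions Have Small Min-Sum Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable min-sum functions can be globally minimized in time linear in their size, which makes them attractive targets for learning nonconvex objectives. We ask how large such a function must be to approximate a given smooth objective, and show that the answer is governed by the rank-width $w$ of the objective's Hessian. For every analytic objective that is not a sum of univariate functions, an upper approximation that is $\epsilon$-accurate on a fixed fraction $\theta\in(0,1)$ of the domain needs $\Theta(\epsilon^{-w/2})$ factors. For polynomials of bounded degree and width, we construct approximations that are accurate everywhere in polynomial time. A class of bounded-degree polynomials therefore has decomposable approximations of size polynomial in the dimension and in $1/\epsilon$ if and only if its Hessian width is bounded. We also obtain an approximation scheme for minimizing these polynomials, and tight bounds for sum-product networks at low temperature.

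## 1. Introduction

Friesen and Domingos (2016) showed that a circuit over any semiring can be summed efficiently when the factors of each product share no variables. In the min-sum semiring this gives a class of nonconvex functions, the decomposable min-sum functions (MSFs), whose global minima are easy to find. They proposed learning objectives directly in this form, and showed that small decomposable circuits can have unbounded treewidth. This leaves open which objectives the approach can reach, since no learner can find a small, accurate MSF when none exists.

In this paper, we answer this question for analytic objectives. The relevant quantity is the rank of the block of the Hessian that couples a set of variables to the remaining ones. We call the best bound on these ranks over all recursive bipartitions of the variables the *Hessian width*. It is at most the treewidth plus one, and it can equal one when all pairs of variables interact.

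We first prove that Hessian width determines, up to a constant factor, how the number of factors in an optimal MSF grows with its accuracy. The lower bound allows arbitrary leaf functions and lets the decomposition vary from point to point. The upper bound comes from a local normal form, which replaces a cut of rank $r$ by exactly $r$ hidden real variables. We then give a second construction, for polynomials, that is accurate on the whole domain and polynomial in the number of variables. Finally, we apply these results to nonconvex optimization, tropical tensor approximation, and probabilistic inference.

## 2. The Hessian width theorem

Throughout, $n\ge2$, $\Omega=[-1,1]^n$, and volumes are normalized so that $\Omega$ has volume one. The objective $f$ is real-analytic on a connected neighborhood of $\Omega$. For $A\subseteq[n]$, we write $\bar A$ for its complement and $x_A$ for the corresponding variables. A function *splits across* $A$ if it has the form $g(x_A)+h(x_{\bar A})$, with $g$ and $h$ Borel functions into $\mathbb R\cup\{\infty\}$.

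**Definition 1.** An *MSF* is a rooted directed acyclic graph whose internal nodes are min nodes and plus nodes, and whose leaves are constants or Borel univariate functions into $\mathbb R\cup\{\infty\}$. Its *size* is its number of edges. The *scope* of a node is the set of variables below it. The MSF is *decomposable* if the children of each plus node have disjoint scopes.

We assume that each plus node has at most two children of nonempty scope, which can be arranged by at most doubling the size. When it has two, we call them *factors*. A factor with several parents is counted once, so the number of factors is at most the size.

**Definition 2.** An *$(\epsilon,\theta)$-surrogate* for $f$ is a decomposable MSF $S$ such that $S\ge f$ on $\Omega$ and $S\le f+\epsilon$ on a subset of volume at least $\theta$. It is a *uniform $\epsilon$-surrogate* if both inequalities hold on all of $\Omega$.

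The condition $S\ge f$ prevents the surrogate from reporting a poor point as a good one. Any decomposable MSF within $\epsilon$ of $f$ everywhere becomes a uniform $2\epsilon$-surrogate when $\epsilon$ is added to it.

**Definition 3.** The *cut rank* $\rho(A)$ is the maximum over $x\in\Omega$ of the rank of the mixed Hessian $(\partial_i\partial_jf(x))_{i\in A,\,j\in\bar A}$. A *variable tree* is a rooted binary tree with leaf set $[n]$, whose nodes we identify with the sets of leaves below them. The *Hessian width* of $f$ is
$$w(f)=\min_T\ \max_{A\in T}\ \rho(A),$$
where $T$ ranges over variable trees.

This is the rank-width of Oum and Seymour (2006), in its version over general fields (Kanté and Rao, 2013), applied to the Hessian. A point is *regular* if the mixed Hessian there has rank $\rho(A)$ for every $A$. By analyticity, the regular points form an open set of full measure.

**Theorem 1 (Hessian width theorem).** *Let $w=w(f)\ge1$ and $0<\theta<1$. As $\epsilon\to0$, the least number of factors in an $(\epsilon,\theta)$-surrogate for $f$ is $\Theta(\epsilon^{-w/2})$, and this order is attained by a surrogate of size $O(\epsilon^{-3w/2})$. If every point of $\Omega$ is regular, the same holds for uniform surrogates.*

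The constants depend on $f$ and $\theta$. The last sentence covers, for example, any quadratic plus analytic univariate terms.

The proof uses two lemmas. The first limits the volume on which a split upper bound can be accurate.

**Lemma 1.** *Let $K\subseteq\Omega$ be a compact set of regular points. There is a constant $C$ such that, whenever $F\ge f$ on $\Omega$ and $F$ splits across $A$,*
$$\operatorname{vol}\{x\in K: F(x)\le f(x)+\epsilon\}\le C\epsilon^{\rho(A)/2}\qquad\text{for all }\epsilon>0 .$$

The second shows that $f$ is locally the minimum of a tree-structured function over hidden variables.

**Lemma 2.** *Let $p$ be a regular point and $T$ a variable tree. Let $t=(t_A)_{A\in T}\in\mathbb R^k$, where $t_A\in\mathbb R^{\rho(A)}$. There is an analytic function*
$$\Phi(x,t)=\sum_{i=1}^n\phi_i(x_i,t_{\{i\}})+\sum_{A\in T\text{ with children }B,C}\psi_A(t_A,t_B,t_C),$$
*together with a closed box $Q$ containing $p$ in its interior, constants $c,c_1,c_2>0$, and a map $\tau:Q\to[-c/2,c/2]^k$, such that*
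$$c_1|t-\tau(x)|^2\le\Phi(x,t)-f(x)\le c_2|t-\tau(x)|^2\qquad\text{for }x\in Q,\ t\in[-c,c]^k. \tag{1}$$

**Proof of Theorem 1.** *Lower bound.* Let $S$ be an $(\epsilon,\theta)$-surrogate with $s$ factors, where $\epsilon\le1$. A *parse tree* is obtained by unfolding $S$ from the root, keeping one child of each min node and all children of each plus node. Its value is the sum of its leaves, and $S$ is the minimum of these values. By decomposability, each variable and each factor occurs at most once in a parse tree.

Let $v$ be a factor or the root, and let $B\subseteq[n]$. Define $S^{v,B}$ as the minimum over the parse trees that contain $v$ and in which the variables below $v$ are exactly $B$. Then $S^{v,B}\ge S\ge f$. The part of the parse tree below $v$ and the remaining part can be chosen independently, and the remaining part has no variable in the scope of $v$. Hence $S^{v,B}$ splits across $B$. If $v$ is the root, it depends on $x_B$ alone.

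Consider any parse tree, and let $V$ be its set of variables. The nonempty sets of variables below its nodes form a variable tree on $V$. Each of these sets other than $V$ belongs to a factor, namely the highest node with that set. Extend this tree to $[n]$ by attaching the missing variables one at a time above the root. Some set $A$ of the resulting tree has $\rho(A)\ge w$.

If $A\subsetneq V$, the parse tree contributes to $S^{v,A}$ for some factor $v$. Otherwise $A$ contains $V$ or is disjoint from it, and the parse tree contributes to $S^{\mathrm{root},V}$, which then splits across $A$. Thus $S$ is the minimum of at most $2^n(s+1)$ upper bounds on $f$, each of which splits across a cut of rank at least $w$.

Choose a compact set $K$ of regular points with volume at least $1-\theta/2$. Lemma 1 gives
$$\theta/2\le2^n(s+1)\,C\epsilon^{w/2},$$
so $s=\Omega(\epsilon^{-w/2})$.

*Upper bound.* Fix a tree of width $w$ and apply Lemma 2 at a regular point. Restrict every hidden coordinate to a grid in $[-c,c]$ of spacing $\sqrt{\epsilon/(c_2k)}$. For each $A\in T$ and each grid value of $t_A$, create a node $S_{A,t_A}$. The leaf $S_{\{i\},t}$ equals $\phi_i(x_i,t)$ on the $i$th side of $Q$ and $\infty$ elsewhere. For $A$ with children $B,C$, set
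$$S_{A,t_A}=\min_{t_B,t_C}\big[\psi_A(t_A,t_B,t_C)+S_{B,t_B}+S_{C,t_C}\big]. \tag{2}$$
This MSF is decomposable, with $O(\epsilon^{-w/2})$ factors and size $O(\epsilon^{-3w/2})$. On $Q$ its root computes the minimum of $\Phi(x,\cdot)$ over the grid, which lies in $[f,f+\epsilon]$ by (1). Outside $Q$ it is $\infty$.

Finitely many such boxes, chosen independently of $\epsilon$, cover a compact set of regular points of volume at least $\theta$. The minimum of their MSFs is the required surrogate. If every point is regular, we can cover $\Omega$ itself. ∎

The remaining proofs are in the appendices. The lower bound persists if each leaf may depend on up to $w-1$ variables: subdivide the leaves arbitrarily in the variable tree, and note that $\rho(A)\le|A|$.

Hessian width can be compared with the treewidth of the *interaction graph*, which joins $i\ne j$ when $\partial_i\partial_jf\not\equiv0$.

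**Corollary 1.** *If the interaction graph has treewidth $k$, then $w(f)\le k+1$, so $O(\epsilon^{-(k+1)/2})$ factors suffice. There are also objectives with complete interaction graphs for which $O(\epsilon^{-1/2})$ factors suffice.*

Approximation is essential here, even at width one.

**Corollary 2.** *An analytic function equals a decomposable MSF on $\Omega$ if and only if it is a sum of univariate functions.*

The closest earlier results come from max-plus numerical analysis, which also uses one-sided approximation. Gaubert, McEneaney, and Qu (2011) showed that an envelope of quadratics with a fixed Hessian needs on the order of $\epsilon^{-n/2}$ terms. Akian et al. (2026) approximate functions by envelopes of sums of univariate functions, which are MSFs with a single min node, and show that these are dense. Theorem 1 allows arbitrary leaves and depth, and gives the exponent for each individual objective. For discrete problems, width lower bounds on circuits are known for particular families, such as monotone CNFs of bounded arity and degree (Amarilli et al., 2020) and weighted independent set (Korhonen, 2021).

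Several ingredients have precedents. The parse tree argument is standard (Jerrum and Snir, 1982; Bova et al., 2016). Lemma 1 is a quantitative form of the argument of Minty (1962), as applied to optimal transport by McCann, Pass, and Warren (2012). Abelson (1980) used the rank of the mixed Hessian to bound real-valued communication from below. Lemma 2 is a min-sum analogue of the hierarchical Tucker decomposition (Grasedyck, 2010), and its proof uses the generating function technique of symplectic geometry (Hörmander, 1985).

## 3. Compiling polynomials into decomposable MSFs

The construction above is local. It avoids points where a rank drops, and it may need exponentially many boxes as $n$ grows. For polynomials, both limitations can be removed at the cost of a constant factor in the exponent. Let $\|f\|_1$ denote the sum of the absolute values of the coefficients of $f$.

**Theorem 2.** *Fix $d\ge2$ and $w\ge1$. Every polynomial $f$ of degree at most $d$, with $\|f\|_1\le1$ and $w(f)\le w$, has a uniform $\epsilon$-surrogate of size $n^{O(1)}\epsilon^{-12w}$ for every $0<\epsilon<1$. If $f$ has rational coefficients, a deterministic algorithm constructs one in time $\epsilon^{-O(w)}$ times a polynomial in $n$ and the input length.*

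The exponent of $n$ depends on $d$ and $w$. The exponent of $1/\epsilon$ does not depend on $d$, and by Theorem 1 it is optimal up to an absolute constant factor.

Rounding a sufficient statistic for $x_A$ does not give an exponent linear in the cut rank. For example, let
$$f=(\sigma-\sigma')^\top(X-X')(\sigma-\sigma'),$$
with $\sigma,\sigma'\in\mathbb R^k$, symmetric matrices $X,X'$, and $x_A=(\sigma,X)$. The gradient in $x_A$ depends only on $\sigma-\sigma'$ and $(X-X')(\sigma-\sigma')$, so $\rho(A)\le2k$. Yet the function $f(x_A,\cdot)$ determines all $k(k+1)/2$ entries of $X$. We therefore index the nodes by labels that depend on both sides of the cut, and let the min nodes select them.

**Labels.** Let $N=\binom{n+d}{d}$, and let $u_A(x_A)$ be the vector of all monomials in $x_A$ of degree at most $d$. We identify a polynomial $g$ with its coefficient vector, so that $g(x_A)=\langle g,u_A(x_A)\rangle$. For $A=B\sqcup C$, define a bilinear product by $(a*b)_{(\alpha,\beta)}=a_\alpha b_\beta$ for $|\alpha|+|\beta|\le d$. Then
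$$u_B*u_C=u_A,\qquad \|a*b\|_\infty\le\|a\|_\infty\|b\|_\infty,\qquad \|u_A\|_\infty=1\text{ on }\Omega .$$

Let $p$ be a point where the mixed Hessian across $A$ has rank $\rho(A)$. The *fiber* $L_A(p)$ is the germ at $p_A$ of
$$\{x_A:\nabla_{\bar A}f(x_A,p_{\bar A})=\nabla_{\bar A}f(p)\}.$$
It consists of the changes to $x_A$ that leave the gradient in the other variables fixed. Let $E_A(p)$ be the linear span of $u_A$ on this germ, and let $\Pi_A(p)$ be the orthogonal projector onto it.

Let $e_0$ be the basis vector of the constant monomial. The shortest vector in $E_{\bar A}(p)$ with constant coordinate one is
$$\mu=\frac{\Pi_{\bar A}e_0}{e_0^\top\Pi_{\bar A}e_0}.$$
Define the polynomial $g_A$ in $x_A$ by replacing each monomial $x_{\bar A}^\beta$ in $f$ with $\mu_\beta$. The *true label* of $p$ at $A$ is $(\Pi_A,g_A)$. At the root it is $(I,f)$. A *label* at $A$ is any matrix and polynomial of the same dimensions.

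True labels satisfy identities that can be checked without knowing $p$.

**Lemma 3.** *Let $p\in\Omega$ be regular and $A=B\sqcup C$. Then $\|g_A\|_1,\|g_B\|_1,\|g_C\|_1\le N$. Moreover, there is a constant $c\in[-3N,3N]$ such that, for all $a\in E_B(p)$ and $b\in E_C(p)$, the vector $z=a*b$ satisfies*
$$\Pi_Az=z,\qquad\langle g_A-g_B-g_C-c,\ z\rangle=0 .$$

Although a label has many entries, the true labels at $A$ have only $2\rho(A)$ degrees of freedom. They can therefore be approximated by a short list.

**Lemma 4.** *Assume the hypotheses of Theorem 2, and let $1/\delta$ be a positive integer. There are a variable tree $T$ and lists $\mathcal C_A$, for $A\in T$, with the following properties.*

1. *Each list has $n^{O(1)}\delta^{-4w}$ labels, with entries in $[-2N,2N]$, and $\mathcal C_{[n]}=\{(I,f)\}$.*
2. *For a dense set of regular points $p\in\Omega$ and every $A\in T$, the true label of $p$ at $A$ is entrywise within $\delta$ of a member of $\mathcal C_A$.*
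3. *For rational $f$, the tree and lists can be computed in time $\delta^{-O(w)}$ times a polynomial in $n$ and the input length.*

**Construction.** We may assume that $1/\epsilon$ is an integer. Set
$$\eta=\frac{\epsilon}{300n^2N^2},\qquad\delta=\frac{\eta}{30N^3}.$$
Let $A$ have children $B,C$. Labels $(\Pi,g)$, $(\Pi',g')$, $(\Pi'',g'')$ at $A,B,C$ are *consistent with offset* $c\in[-3N,3N]$ if, for every column $a$ of $\Pi'$ and every column $b$ of $\Pi''$, the vector $z=a*b$ satisfies
$$\|\Pi z-z\|_\infty\le\eta/N^2,\qquad|\langle g-g'-g''-c,\ z\rangle|\le\eta/N^2. \tag{3}$$
Finding an offset amounts to intersecting intervals. Algorithm 1 connects all consistent triples, with an empty minimum read as $\infty$.

> **Algorithm 1.** Compile a polynomial into a decomposable MSF.
>
> **Input:** a polynomial $f$ and an accuracy $\epsilon$
>
> **Output:** a uniform $\epsilon$-surrogate for $f$
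>
> 1. Compute $T$ and the lists $\mathcal C_A$ of Lemma 4.
> 2. For each $i$ and each $\ell=(\Pi,g)\in\mathcal C_{\{i\}}$, create a leaf $S_{\{i\},\ell}$. It equals $g(x_i)$ if $\|\Pi u_{\{i\}}(x_i)-u_{\{i\}}(x_i)\|_\infty\le\eta$, and $\infty$ otherwise.
> 3. For each $A\in T$ with children $B,C$, from the bottom up, and each $\ell\in\mathcal C_A$, set $S_{A,\ell}=\min\,[c+S_{B,\ell'}+S_{C,\ell''}]$. The minimum is over the consistent triples $(\ell,\ell',\ell'')$, with one valid offset $c$ for each.
> 4. Return $S_{[n],(I,f)}+\epsilon/2$.

Appendix B shows that every parse tree below $S_{[n],(I,f)}$ is within $\epsilon/2$ of $f$ wherever it is finite, and that every point has a finite parse tree.

## 4. Applications to specific semirings

### 4.1. Nonconvex optimization

Together, the two theorems identify the classes of polynomial objectives that have small decomposable approximations. No complexity assumption is needed.

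**Corollary 3.** *Let $\mathcal F$ be a class of polynomials of bounded degree with $\|f\|_1\le1$. The following are equivalent.*

1. *The Hessian width is bounded on $\mathcal F$.*
2. *There is a constant $c$ such that every $f\in\mathcal F$ in $n$ variables has a uniform $\epsilon$-surrogate of size at most $(n/\epsilon)^c$ for all $0<\epsilon<1$.*

The lower bound applies to every learner that outputs a decomposable MSF, including the LearnSPF algorithm of Friesen and Domingos (2016). The upper bound, combined with their sum-product theorem, gives an optimization algorithm.

**Corollary 4.** *Fix $d$ and $w$. Given a rational polynomial of degree at most $d$ and Hessian width at most $w$, a point within $\epsilon\|f\|_1$ of its minimum value on $\Omega$ can be found in time polynomial in the input length and $1/\epsilon$. The same holds on $\{-1,1\}^n$ and $\{0,1\}^n$.*

Approximation schemes are known for polynomial problems of bounded treewidth (Bienstock and Muñoz, 2018) and for certain low-rank objectives (Mittal and Schulz, 2013). Both allow constraints that we do not treat. On a box, Hessian width covers both kinds of structure and their sums, since adding a function of $j$ linear forms raises each cut rank by at most $j$.

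More recently, Balada Gaggioli, Henrion, and Korda (2026) exploit composition and tensor train structure by introducing auxiliary variables. Corollary 4 needs only the coefficients of $f$, and its exponent in $1/\epsilon$ is linear in $w$ at every degree. Rank-width has also been used for quadratic problems, in the study of Burer–Monteiro factorizations (Wu, 2026) and of exponential sums (de Colnet et al., 2026).

### 4.2. Tropical tensor approximation

A single cut gives the approximate version of the Barvinok rank, the min-sum analogue of matrix rank.

**Corollary 5.** *Fix $A$ and $0<\theta<1$. Consider functions $\min_{j\le s}[g_j(x_A)+h_j(x_{\bar A})]$ that are at least $f$ on $\Omega$ and at most $f+\epsilon$ on volume $\theta$. The least possible $s$ is $\Theta(\epsilon^{-\rho(A)/2})$.*

A sum of univariate functions splits across every cut. The flat format of Akian et al. (2026), with scalar blocks, therefore needs $\Omega(\epsilon^{-\rho(A)/2})$ terms for every $A$. For $f=\sum_ix_ix_{i+1}$, taking $A$ to be the odd indices gives $\Omega(\epsilon^{-\lfloor n/2\rfloor/2})$ terms. The same function has width one, so a deep MSF of size $O(\epsilon^{-3/2})$ suffices.

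### 4.3. Probabilistic inference

A sum-product network (SPN) is defined as in Definition 1 over the semiring $(\mathbb R_+,+,\times)$. For a Gibbs density $e^{-\beta f}$, temperature plays the role of accuracy.

**Corollary 6.** *Let $w=w(f)\ge1$ and $0<\theta<1$, and let $\kappa>0$ be a sufficiently small constant. Consider decomposable SPNs $S$ with $S\le e^{-\beta f}$ on $\Omega$ and $S\ge\kappa e^{-\beta f}$ on volume $\theta$. As $\beta\to\infty$, the least number of factors in such an SPN is $\Theta(\beta^{w/2})$.*

## 5. Conclusion

We showed that the rank-width of the Hessian governs the approximation of analytic objectives by decomposable min-sum functions. It gives the exact exponent for the number of factors, and it characterizes the classes of bounded-degree polynomials with surrogates of polynomial size. Two finer questions remain open. We place the exponent for the number of edges between $w/2$ and $3w/2$ but do not determine it. We also do not know whether $O(\epsilon^{-w/2})$ factors suffice for uniform approximation when a cut rank drops somewhere in the domain. For polynomials, Theorem 2 settles the latter exponent up to a constant factor.

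## Appendix A. Hidden variables for a single cut

In this appendix, all statements are local, the base point is translated to the origin, and variable subscripts denote derivatives. For analytic $\Phi$, we write $F\doteq\min_t\Phi$ if

- $\Phi_t(0,0)=0$ and $\Phi_{tt}(0,0)\succ0$, and
- $F(x)=\Phi(x,\tau(x))$, where $\tau$ is the solution of $\Phi_t=0$ given by the implicit function theorem.

**Lemma 5.** *Let $F(x,y)$ be analytic, with $F_{xy}$ of constant rank $r$. Write $x=(a,a')$ and $y=(b,b')$, where $F_{ab}(0)$ is an invertible $r\times r$ matrix. Then*
$$F\doteq\min_{t\in\mathbb R^r}\,[G(x,t)+H(t,y)]$$
*for analytic $G,H$ with $G_{ta}$ and $H_{tb}$ invertible.*

*Moreover, if the mixed Hessian of $F$ across a subset $B$ of the $x$ variables has constant rank, then that of $G$ across $B$ has the same constant rank. The same holds for $H$ and subsets of the $y$ variables.*

**Proof.** If $r=0$, then $F$ splits and the claims are immediate. Otherwise, subtract a linear function of $b$, to be added to $H$ at the end, so that $F_b(0)=0$. Choose a scalar $\nu$ with $P=\nu I-F_{bb}(0)\succ0$. Let $\beta(x,t)$ solve $F_b(x,(\beta,0))=\nu\beta+t$, and put
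$$G(x,t)=F(x,(\beta,0))-\tfrac\nu2|\beta|^2-t\cdot\beta .$$
The right side is stationary in $\beta$, so $G_x(x,t)=F_x(x,(\beta,0))$. At the origin this gives
$$G_{at}=-F_{ab}P^{-1},\qquad G_{aa}=F_{aa}+F_{ab}P^{-1}F_{ba}.$$
Since $G_{at}$ is invertible, we can define $\tau(x,y)$ by $G_a(x,\tau)=F_a(x,y)$.

The functions $(x,F_a,b')$ are local coordinates. In these coordinates $F_x$ does not depend on $b'$, since otherwise $F_{xy}$ would have rank greater than $r$ somewhere. Thus $F_x$ is determined by $(x,F_a)$. The points $(x,y)$ and $(x,(\beta(x,\tau),0))$ have the same $(x,F_a)$, so
$$G_x(x,\tau)=F_x(x,y). \tag{4}$$
Differentiating (4) in $a$ at the origin gives
$$G_{at}\tau_a=-F_{ab}P^{-1}F_{ba}. \tag{5}$$
Hence $\tau_a$ is invertible, and $(\tau,a',y)$ are local coordinates. By (4), the differential of $F-G(x,\tau)$ is $F_y\,dy-G_t\,d\tau$. This function is therefore independent of $a'$ in these coordinates. Calling it $H(\tau,y)$, we have
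$$F=G(x,\tau)+H(\tau,y),\qquad G_t(x,\tau)+H_t(\tau,y)=0 .$$

Let $D=G_{tt}+H_{tt}$. Differentiating the last identity gives $D\tau_x=-G_{tx}$ and $D\tau_y=-H_{ty}$. By (5),
$$\tau_a^\top D\,\tau_a=F_{ab}P^{-1}F_{ba}\succ0$$
at the origin. Hence $D\succ0$, which proves the representation.

Differentiating (4) at a general point now gives
$$F_{xx}=G_{xx}-G_{xt}D^{-1}G_{tx},\qquad F_{xy}=-G_{xt}D^{-1}H_{ty}.$$
Since $F_{ab}$ is invertible, so are $H_{tb}$ and $\tau_b$. Let $B'$ be the $x$ variables outside $B$. Because $H_{ty}$ has full row rank, these formulas show that $[F_{BB'}\ \ F_{By}]$ at $(x,y)$ and $[G_{BB'}\ \ G_{Bt}]$ at $(x,\tau)$ have the same column space. The points $(x,\tau(x,y))$ fill a neighborhood of the origin because $\tau_b$ is invertible. This proves the rank claim for $G$. The argument for $H$ is symmetric, using $F_y=H_y(\tau,y)$ and the invertibility of $G_{ta}$ and $\tau_a$. ∎

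**Lemma 6.** *Let $f$ be a polynomial. Suppose that the Hessian minor with rows $I\subseteq A$ and columns $J\subseteq\bar A$ is nonzero at $p$, where $|I|=|J|=\rho(A)$.*

*(i) The fibers $L_A(p)$ and $L_{\bar A}(p)$ are analytic manifolds of codimension $\rho(A)$. For $x\in L_A(p)$ and $y\in L_{\bar A}(p)$,*
$$\nabla_{\bar A}f(x,y)=\nabla_{\bar A}f(p_A,y),\qquad f(x,y)=f(x,p_{\bar A})+f(p_A,y)-f(p).$$

*(ii) Let $Z$ be the affine space of points that agree with $p$ outside $I\cup J$. There is a submersion $\sigma$ from a neighborhood of $p$ to $Z$, fixing $p$, such that $E_A(q)=E_A(\sigma(q))$ and $E_{\bar A}(q)=E_{\bar A}(\sigma(q))$.*

**Proof.** Apply Lemma 5 with $a=x_I$ and $b=x_J$, and let $m(x,y)=(\tau,G_t(x,\tau))$. By local uniqueness of $\tau$,
$$m(x,y)=(t,\lambda)\iff G_t(x,t)=\lambda\ \text{ and }\ H_t(t,y)=-\lambda .$$
Each level set of $m$ is thus a product $X\times Y$ of analytic manifolds of codimension $\rho(A)$.

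We have $f_y=H_y(\tau,y)$, and $t\mapsto H_y(t,y)$ is injective because $H_{tb}$ is invertible. So, for fixed $y$, the values $f_y(x,y)$ and $m(x,y)=(\tau,-H_t(\tau,y))$ determine each other. It follows that, at each point $q$ of the level set, the germ of $X$ is $L_A(q)$. Symmetrically, the germ of $Y$ is $L_{\bar A}(q)$. On the level set, $\tau$ is a constant $t$, with $f=G(x,t)+H(t,y)$ and $f_y=H_y(t,y)$. This proves (i).

A tangent vector $(\dot a,\dot b)$ of $Z$ in the kernel of $dm$ satisfies $G_{ta}\dot a=0$ and $H_{tb}\dot b=0$, so it is zero. Hence $(m,a',b')$ are local coordinates. Let $\sigma$ keep $m$ and reset $(a',b')$ to their values at $p$. Then $q$ and $\sigma(q)$ lie in the same connected component of a level set of $m$. A polynomial that vanishes on a nonempty open part of a connected analytic manifold vanishes on all of it. The same polynomials therefore vanish on $L_A(q)$ and $L_A(\sigma(q))$, and likewise for $\bar A$. This proves (ii). ∎

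## Appendix B. Proofs

**Proof of Lemma 1.** Let $r=\rho(A)$. The case $r=0$ is trivial. There are finitely many sets $A$ and $K$ is compact, so it suffices to prove the bound on a small box around each $p\in K$, intersected with $\Omega$.

Choose $r$ variables $a$ in $A$ and $r$ variables $b$ in $\bar A$ such that $M=f_{ab}(p)$ is invertible. Shrink the box so that $\|f_{ab}M^{-1}-I\|\le1/2$ on it, in operator norm. Fix all other variables, and suppose that $F\le f+\epsilon$ at both $(a,b)$ and $(\tilde a,\tilde b)$. Since $F$ splits and $F\ge f$,
$$f(a,\tilde b)+f(\tilde a,b)\le F(a,b)+F(\tilde a,\tilde b)\le f(a,b)+f(\tilde a,\tilde b)+2\epsilon .$$
Equivalently, $(a-\tilde a)^\top\overline M(b-\tilde b)\ge-2\epsilon$, where $\overline M$ is the average of $f_{ab}$ over the rectangle spanned by the four points.

If $a+Mb=\tilde a+M\tilde b$, the left side of this inequality is at most $-|a-\tilde a|^2/2$, so $|a-\tilde a|\le2\sqrt\epsilon$. In the linear coordinates $(a,\,a+Mb)$, each slice of the set with the second coordinate fixed thus has $r$-dimensional volume $O(\epsilon^{r/2})$. Fubini's theorem completes the proof. ∎

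**Proof of Lemma 2.** Identify each non-root $A\in T$ with the edge to its parent. We delete the edges one at a time, maintaining a representation $f\doteq\min_t\Phi$ with the following properties.

- $\Phi$ has one summand for each component of the remaining forest.
- This summand depends only on the variables $x_i$ at the leaves of $T$ in the component, and on the vectors $t_A$ of the deleted edges that meet the component.
- Each remaining edge $A$ of the component divides these variables in two, and the corresponding mixed Hessian of the summand has constant rank $\rho(A)$.

Initially $\Phi=f$, and the properties hold because $p$ is regular. To delete an edge $A$, apply Lemma 5 to the summand of its component, with new hidden vector $t_A$. For any other edge of that component, the variables on the side away from $A$ form a subset of the $x$ variables or of the $y$ variables of Lemma 5. Its rank is therefore preserved.

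The successive critical points give a joint critical point. The Hessian in all hidden variables has a positive definite block for $t_A$, whose Schur complement is the previous Hessian in the hidden variables. It therefore remains positive definite.

When no edges remain, $\Phi$ has the stated form. Choose $c$ and then $Q$ small enough that $\Phi_{tt}$ is uniformly positive definite on $Q\times[-c,c]^k$ and $\tau(Q)\subseteq[-c/2,c/2]^k$. Taylor's theorem at $\tau(x)$ gives (1). ∎

**Proof of Lemma 3.** The vector $u_{\bar A}(p_{\bar A})$ lies in $E_{\bar A}(p)$ and has constant coordinate one. Hence $\|\mu\|_2\le\sqrt N$ and $\|g_A\|_1\le\sqrt N\le N$. Since its constant coordinate is one, $\mu$ is an affine combination of vectors $u_{\bar A}(y)$ with $y\in L_{\bar A}(p)$. Lemma 6(i) then gives
$$g_A=f(\cdot,p_{\bar A})+\text{const}\quad\text{on }L_A(p). \tag{6}$$
The same statements hold for $B$ and $C$.

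Let $x_B\in L_B(p)$ and $x_C\in L_C(p)$, and put $q=(x_C,p_{\bar C})$. Then $\nabla_{\bar C}f(q)=\nabla_{\bar C}f(p)$. Since $B\subseteq\bar C$, this implies $q_{\bar B}\in L_{\bar B}(p)$. Applying Lemma 6(i) to the cut $B$, and using $\bar A\subseteq\bar B\cap\bar C$, we obtain
$$\nabla_{\bar A}f(x_B,x_C,p_{\bar A})=\nabla_{\bar A}f(q)=\nabla_{\bar A}f(p),$$
$$f(x_B,x_C,p_{\bar A})=f(x_B,p_{\bar B})+f(x_C,p_{\bar C})-f(p).$$
The first identity shows that $L_B(p)\times L_C(p)\subseteq L_A(p)$. The second, together with (6), shows that $g_A-g_B-g_C$ equals a constant $c$ on this product. Evaluating at $p$ gives $|c|\le3N$. The two claimed identities thus hold for $z=u_B(x_B)*u_C(x_C)$, and they extend to the spans by bilinearity. ∎

**Proof of Lemma 4.** *The tree.* The Hessian has $n^{O(1)}$ minors of order at most $w+1$, each of bounded degree. Find an integer point $p^*$ at which all of those that are not identically zero are nonzero. This can be done one coordinate at a time, since each coordinate has only $n^{O(1)}$ bad values.

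The cut ranks at $p^*$ define a symmetric submodular function $\rho^*\le\rho$, and $\rho^*(A)=\rho(A)$ whenever $\rho^*(A)\le w$. For fixed $w$, Oum and Seymour (2007) find a branch decomposition of width at most $w$ in polynomial time, when one exists, for any integer-valued symmetric submodular function that vanishes on $\varnothing$ and is given by an oracle. Rooting the decomposition for $\rho^*$ gives $T$.

Now fix a non-root $A\in T$ and let $r=\rho(A)\le w$. Choose $I\subseteq A$ and $J\subseteq\bar A$ of size $r$ whose minor $\Delta$ is nonzero at $p^*$. If $r=0$, take $\Delta=1$.

*The true label is a rational function.* Where $\Delta(p)\ne0$, the $r$ equations $\partial_jf(x_A,p_{\bar A})=\partial_jf(p)$, for $j\in J$, define a manifold that contains $L_A(p)$ and has the same dimension. They therefore define $L_A(p)$, which is a graph over the coordinates $A\setminus I$. For $k\in A\setminus I$, Cramer's rule gives a polynomial vector field
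$$V_k=\Delta\,\partial_k+\sum_{i\in I}c_{ki}\,\partial_i$$
of bounded degree that annihilates each $\partial_jf$ with $j\in J$. In the graph coordinates of a fiber, $V_k$ is $\Delta$ times the $k$th partial derivative.

Let $\varphi$ be a polynomial in $x_A$ of degree at most $d$ that does not vanish identically on $L_A(p)$. Choose a line through $p$, in the graph coordinates, along which it does not vanish identically. Its order of vanishing along this line is the multiplicity of an isolated zero of $r+1$ polynomials of degree at most $d$ in $r+1$ variables, or is zero if $\varphi(p_A)\neq 0$. By Bézout's theorem, the order is at most $d^{r+1}$. Consequently $E_A(p)$ is spanned by the vectors
$$V_{k_1}\cdots V_{k_s}u_A(p),\qquad0\le s\le d^{r+1}.$$
These are the columns of a matrix $W_A(p)$ with $n^{O(1)}$ polynomial entries of bounded degree. Define $W_{\bar A}$ in the same way.

Let $Z\cong\mathbb R^{2r}$ and $\sigma$ be given by Lemma 6(ii) at $p^*$. That lemma shows that $W_A$ and $W_{\bar A}$ have the same generic ranks on $Z$ as on $\mathbb R^n$. For each matrix, choose a column basis $W$ over the field of rational functions on $Z$. Let $U\subseteq\mathbb R^n$ be the Zariski-open set on which $\Delta\ne0$ and both chosen sets of columns are independent. It meets $Z$. On $U$, each projector is $W(W^\top W)^{-1}W^\top$. The true label is therefore a rational map $\Lambda$ on $U$, with numerators and a common denominator of degree $n^{O(1)}$.

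*Reduction to $2r$ variables.* Let $R$ be the restriction of $\Lambda$ to $Z$, viewed as a rational map on $\mathbb C^{2r}$. It can be computed in polynomial time by linear algebra over a polynomial ring in a fixed number of variables.

Since $\sigma$ is a submersion, $\Lambda(q)=R(\sigma(q))$ on a nonempty open set of real points $q$. Every polynomial that vanishes on the image of $R$ therefore vanishes on all of $\Lambda(U)$. By Chevalley's theorem the complex image of $R$ is constructible, so its Zariski and Euclidean closures coincide. Hence every $\Lambda(p)$ with $p\in U$ is a limit of values of $R$.

*Enumeration.* Identify $\mathbb C^{2r}$ with $\mathbb R^{4r}$. Write the real parts of the entries of $R$ as $a_i/b$, where $b$ is the squared modulus of the common denominator. Consider the polynomials $b$ and $a_i-\xi b$, where $\xi$ ranges over the multiples of $\delta/2$ in $[-2N,2N]$. There are $n^{O(1)}/\delta$ of them, each of degree $n^{O(1)}$.

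For fixed $k$, a family of $s$ real polynomials of degree at most $D$ in $k$ variables has $O((sD)^k)$ realizable sign patterns. These can be listed in time $(sD)^{O(k)}$ times a polynomial in the coefficient length (Basu, Pollack, and Roy, 2006). Each pattern with $b>0$ and all $a_i/b\in[-2N,2N]$ determines the vector $(a_i/b)_i$ rounded down to the grid. Let $\mathcal C_A$ consist of these rounded vectors. If $r=0$, then $R$ is constant and we simply round it.

This gives the bounds on size and time. For regular $p\in U\cap\Omega$, the true label has entries in $[-N,N]$ and is within $\delta/2$ of some value of $\operatorname{Re}R$. It is therefore within $\delta$ of a member of $\mathcal C_A$. Intersecting the finitely many sets $U$, one for each $A$, gives the required dense set. Rationality of $f$ was used only for the running time. ∎

**Proof of Theorem 2.** The output of Algorithm 1 is decomposable, and Lemma 4 gives the bounds on size and time. Let $S=S_{[n],(I,f)}$. We show that $|S-f|\le\epsilon/2$ on $\Omega$. Unmarked vector norms below are $\|\cdot\|_\infty$.

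*Every finite parse tree is accurate.* Fix $x\in\Omega$ and a parse tree of $S$ that is finite at $x$. It selects a label $(\tilde\Pi_A,\tilde g_A)$ at each $A\in T$ and an offset $c_A$ at each internal $A$. Write $u_A$ for $u_A(x_A)$, and define recursively
$$z_{\{i\}}=u_{\{i\}},\qquad\lambda_A=\tilde\Pi_Az_A,\qquad z_A=\lambda_B*\lambda_C\quad\text{for $A$ with children }B,C .$$
For internal $A$, let $\gamma_A=\tilde g_A-\tilde g_B-\tilde g_C-c_A$. Expanding $z_A$ into at most $N^2$ products of columns and using (3) gives
$$\|\lambda_A-z_A\|\le\eta\|z_B\|\|z_C\|,\qquad|\langle\gamma_A,z_A\rangle|\le\eta\|z_B\|\|z_C\|. \tag{7}$$

We claim that
$$1+\|z_A-u_A\|\le(1+4\eta)^{2|A|-2},\qquad1+\|\lambda_A-u_A\|\le(1+4\eta)^{2|A|-1}.$$
Since $(1+4\eta)^{2n}\le1+16n\eta\le2$, the claim implies $\|z_A-u_A\|\le16n\eta$ and $\|z_A\|\le2$. It holds at the leaves by step 2 of the algorithm. At an internal node, the first inequality follows by induction from
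$$1+\|z_A-u_A\|\le(1+\|\lambda_B-u_B\|)(1+\|\lambda_C-u_C\|).$$
The second then follows because (7) gives $\|\lambda_A-z_A\|\le4\eta$.

Label entries lie in $[-2N,2N]$, so $\|\gamma_A\|_1\le9N^2$. By (7),
$$|\gamma_A(x_A)|=|\langle\gamma_A,u_A\rangle|\le4\eta+9N^2\cdot16n\eta\le150nN^2\eta .$$
The sum of the $\gamma_A$ over the $n-1$ internal nodes telescopes to $f-\sum_i\tilde g_{\{i\}}-\sum_Ac_A$, which is $f$ minus the value of the parse tree. The error is therefore at most $150n^2N^2\eta=\epsilon/2$.

*Every point has a finite parse tree.* Let $p$ lie in the dense set of Lemma 4. At each $A$, choose a listed label $(\tilde\Pi_A,\tilde g_A)$ within $\delta$ of the true one. We have $\Pi_{\{i\}}u_{\{i\}}(p_i)=u_{\{i\}}(p_i)$ and $N\delta\le\eta$, so the chosen leaves are finite at $p$.

At an internal node, let $c$ be the constant of Lemma 3 and put $\gamma=g_A-g_B-g_C-c$, so that $\|\gamma\|_1\le6N$. Let $z$ be the product of a column of $\Pi_B$ and a column of $\Pi_C$. Define $\tilde\gamma$ and $\tilde z$ in the same way from the listed labels. Entries of orthogonal projectors have absolute value at most one, so
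$$\|\tilde z-z\|\le3\delta,\qquad\|\tilde z\|\le4,\qquad\|\tilde\gamma-\gamma\|_1\le3N\delta .$$
Lemma 3 now gives
$$\|\tilde\Pi_A\tilde z-\tilde z\|\le4N\delta+3N\delta+3\delta,\qquad|\langle\tilde\gamma,\tilde z\rangle|\le12N\delta+18N\delta .$$
Both bounds are at most $30N\delta=\eta/N^2$. The chosen triples are therefore consistent, and $S(p)<\infty$.

Each leaf is finite on a closed set, and there are finitely many parse trees. The set on which $S$ is finite is thus closed. It is dense in $\Omega$, so it contains $\Omega$, including the points that are not regular. ∎

**Proof of Corollary 1.** The first bound is the analogue of the inequality between rank-width and treewidth (Oum, 2008). Root a tree decomposition of width $k$, and assign each variable to its highest bag. At each bag, from the bottom up, merge the variable trees of its children and its own assigned variables two at a time. Every edge of the interaction graph that leaves a set formed at this step has an endpoint in the bag. The nonzero entries of the mixed Hessian are thus covered by $k+1$ rows and columns in total, so its rank is at most $k+1$. Singletons have cut rank at most one.

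For the second claim, take $f=\sum_{i<j}2^{i-j}x_ix_j$. Every singleton and every proper prefix $\{1,\dots,i\}$ has cut rank one, so $w(f)=1$. Theorem 1 gives both bounds on the number of factors. ∎

**Proof of Corollary 2.** An exact MSF is an $(\epsilon,1/2)$-surrogate for every $\epsilon$, so Theorem 1 forces $w(f)=0$. Every variable tree contains all singletons, so all mixed partial derivatives vanish and $f$ is a sum of univariate functions. The converse is immediate. ∎

**Proof of Corollary 3.** Theorem 2 shows that (1) implies (2). If (2) holds, fix $f\in\mathcal F$ and let $\epsilon\to0$. Theorem 1 gives $w(f)\le2c$. ∎

**Proof of Corollary 4.** Scale $f$ so that $\|f\|_1=1$, and construct a uniform $(\epsilon/2)$-surrogate. On $\Omega$ we have $|f(x)-f(x')|\le d\|x-x'\|_\infty$, so restricting each variable to a grid of spacing $\epsilon/(2d)$ loses at most $\epsilon/2$. Minimize each leaf over the grid by enumeration. By decomposability, one upward pass gives the minimum of the surrogate over the product grid, and one downward pass gives a minimizer. This point is within $\epsilon$ of optimal for $f$. For the discrete domains, use the two allowed values in place of the grid. ∎

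**Proof of Corollary 5.** The lower bound is Lemma 1, applied to each term on a compact set of regular points of volume at least $1-\theta/2$. For the upper bound, apply Lemma 5 on finitely many boxes that cover volume $\theta$. On each box, restrict $t$ to a grid of spacing $\Theta(\sqrt\epsilon)$, and extend $G(\cdot,t)$ and $H(t,\cdot)$ by $\infty$. ∎

**Proof of Corollary 6.** An SPN is the sum of the values of its parse trees. Suppose that $S$ has $s$ factors, and define $S^{v,B}$ as in Theorem 1, with sums in place of minima. The same argument bounds $S$ above by a sum of at most $2^n(s+1)$ of these functions. Each has the form $e^{-\beta F}$, where $F\ge f$ splits across a cut of rank at least $w$.

Let $K$ be a compact set of regular points of volume at least $1-\theta/2$. By Lemma 1,
$$\int_Ke^{-\beta(F-f)}=\int_0^\infty e^{-u}\operatorname{vol}\{x\in K:F-f\le u/\beta\}\,du=O(\beta^{-w/2}).$$
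Hence $\kappa\theta/2\le\int_KSe^{\beta f}\le2^n(s+1)\,O(\beta^{-w/2})$, which is the lower bound.

For the upper bound, use construction (2) in the sum-product semiring with grid spacing $\beta^{-1/2}$. Replace $\phi_i$ and $\psi_A$ by $e^{-\beta\phi_i}$ and $e^{-\beta\psi_A}$. The network has $O(\beta^{w/2})$ factors. It computes $\sum_te^{-\beta\Phi(x,t)}$ on $Q$ and zero elsewhere. By (1), the ratio of this sum to $e^{-\beta f}$ lies between two positive constants independent of $\beta$. Summing over finitely many boxes that cover volume $\theta$, and dividing by a constant, gives the required SPN. ∎
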